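# The number of Lagrange multipliers in second-order optimality conditions for sparsity constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a local solution of a sparsity constrained problem satisfying the Abadie constraint qualification, the second-order necessary condition holds with a Lagrange multiplier that depends on the direction. We study how many multipliers are needed to serve all directions. The answer is governed by the slack $k=s-\|g(\bar x)\|_0$ of the constraint $\|g(x)\|_0\le s$. For $C^2$ data, the worst-case number is exactly $1,1,3,4$ for $k=0,1,2,3$, and it is unbounded for every $k\ge4$. For $C^{1,1}$ data with $m$ constraint functions and $k\ge4$, at most $4m^{k-3}$ multipliers are needed, and this order is sharp for $k=4$. When $k$ grows with $m$, quadratic problems can require exponentially many multipliers. In contrast, $k+1$ multipliers from the Clarke normal cone always suffice.

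**Keywords:** Sparse optimization, disjunctive programming, second-order optimality conditions, Lagrange multipliers, hyperplane arrangements

## 1 Introduction

Bounds on the number of nonzero entries of a vector occur in subset selection, in compressed sensing, and in models where a few equations may be discarded as outliers. We consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\Omega:=\{x\in\mathbb R^n:\|g(x)\|_0\le s\}.\tag{SP}$$
Here $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^m$ are of class $C^{1,1}$, the integer $s$ satisfies $0<s<m$, and $\|\cdot\|_0$ counts nonzero entries.

The set $\Omega$ is a union of $\binom ms$ branches, each defined by $m-s$ equations, so (SP) is a disjunctive program. This viewpoint was developed by Movahedian et al. [15]. In the second-order conditions of Gfrerer [10] and Benko et al. [6] for general disjunctive programs, the multiplier varies with the critical direction. A single multiplier is available under suitable linear independence conditions; see Mehlitz [13] and, for cardinality constraints, Bucher and Schwartz [7].

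The same issue has a long history in nonlinear programming. Arutyunov [4] and Anitescu [3] showed that one multiplier may not suffice under the Mangasarian–Fromovitz condition. Positive results rest on Yuan's lemma [5, 11, 17] or on rank conditions, for which see the recent paper [2]. For equality constraints, the Abadie constraint qualification (ACQ) implies that every multiplier works [1].

For (SP), Huyen, Jiao and Tuyen [12] proved that the ACQ yields the *basic* second-order condition (BSOC), in which each direction has its own multiplier. They obtained the *strong* condition (SSOC), in which one multiplier serves all directions, under either of two further hypotheses: locally complementary slackness, or an intersection property that forces strong stationarity. They also pointed out that the dependence on the direction is a computational drawback of the BSOC.

Our aim is to measure this drawback. Let $\nu(\bar x)$ be the least number of multipliers that together serve all directions at a local solution $\bar x$ satisfying the ACQ. The SSOC says that $\nu(\bar x)=1$, whereas the proof in [12] uses up to one multiplier for each branch through $\bar x$. With $k:=s-\|g(\bar x)\|_0$, we obtain the following results.

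- First, we determine the largest value of $\nu(\bar x)$ over all $C^2$ problems with slack $k$. It is $1,1,3,4$ for $k=0,1,2,3$, however many branches meet at $\bar x$. For $k\ge4$ there is no bound in terms of $k$. For $C^{1,1}$ data the threshold is the same, but two multipliers may be needed when $k=1$.
- Second, we estimate the growth beyond the threshold. We prove that $\nu(\bar x)\le4m^{k-3}$ for $k\ge4$. We construct quadratic problems with $k=4$ and $\nu(\bar x)=m/4$, and others with $k=s$ and $\nu(\bar x)=\binom{m/5}{s/5}$.
- Third, we locate the source of this growth. One has $\nu(\bar x)\le k+2$ unless the gradients of the vanishing components of $g$ have rank exactly $m-s$. Under the Mangasarian–Fromovitz condition of [12, 15], every multiplier serves all directions. If Clarke normals are admitted as multipliers, then $k+1$ always suffice, and this is sharp.

To our knowledge, the number $\nu(\bar x)$ has not been studied before. The closest results are [12, Theorems 6 and 7], whose argument on a single branch is our starting point. The new ingredient is the geometry of the multiplier set. This set is a union of flats of a hyperplane arrangement, and we look for few points on it whose convex hull meets certain of these flats.

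Section 2 collects the tools. Section 3 proves the upper bounds and gives examples of their sharpness. Section 4 constructs problems that need many multipliers, and Section 5 records what remains open.

## 2 Preliminaries

We write $\operatorname{co}X$ for the convex hull of $X$ and $e_i$ for the unit vectors. The contingent cone $T_X(\bar x)$ consists of all $d$ for which there are $t_l\downarrow0$ and $d_l\to d$ with $\bar x+t_ld_l\in X$. It is closed.

A function is of class $C^{1,1}$ if its gradient is locally Lipschitz. The limiting second-order subdifferential of such a function $\varphi$ is
$$\partial^2\varphi(\bar x)(d)=\partial\langle d,\nabla\varphi\rangle(\bar x),$$
where $\partial$ is the limiting subdifferential [14]. For $C^2$ functions it equals $\{\nabla^2\varphi(\bar x)d\}$.

The first lemma isolates the argument used in [12, Theorem 6].

**Lemma 1.** *Let $\varphi$ be of class $C^{1,1}$ with $\nabla\varphi(\bar x)=0$. Then*
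$$\varphi''(d):=\limsup_{t\downarrow0}\,2t^{-2}\big(\varphi(\bar x+td)-\varphi(\bar x)\big)$$
*is finite for every $d$, and the following assertions hold.*

(i) *Some $z\in\partial^2\varphi(\bar x)(d)$ satisfies $\langle z,d\rangle\ge\varphi''(d)$.*

(ii) *If $\bar x$ is a local minimizer of $\varphi$ on $X$, then $\varphi''(d)\ge0$ for all $d\in T_X(\bar x)$.*

*Proof.* Since $\|\nabla\varphi(x)\|=O(\|x-\bar x\|)$, the quotients are bounded. For the same reason, $\varphi(\bar x+t_ld_l)-\varphi(\bar x+t_ld)=o(t_l^2)$ when $t_l\downarrow0$ and $d_l\to d$, which gives (ii).

By the Taylor formula of Feng and Li (see [12, Theorem 2]), the quotient at $t$ is at most $\langle z_t,d\rangle$ for some $x_t\in[\bar x,\bar x+td]$ and $z_t\in\partial^2\varphi(x_t)(d)$. The map $x\mapsto\partial^2\varphi(x)(d)$ is locally bounded and has closed graph [12, Proposition 1]. Passing to a subsequence gives (i). ∎

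We use two classical results.

**Lemma 2** (Yuan [17]). *If the maximum of two quadratic forms is nonnegative on a linear subspace, then some convex combination of them is nonnegative on that subspace.*

**Lemma 3** (Rado [16]). *Let finitely many subspaces of a finite-dimensional space be given, with repetitions allowed. One can choose linearly independent vectors, one from each subspace, if and only if the sum of any $l$ of the subspaces has dimension at least $l$.*

Let $I$ be a finite set. For $X\subset\mathbb R^I$ and $J\subset I$, put
$$X_J:=\{\lambda\in X:\lambda_j=0\ \ \forall j\in J\}.$$
When we choose objects in general position, we use the fact that finitely many nonempty Zariski-open subsets of a real vector space have dense intersection.

**Lemma 4.** *Let $E\subset\mathbb R^I$ be an affine subspace with direction space $V$.*

(i) *Suppose that $E_J\ne\emptyset$ and that, on $V$, the coordinate $j\in J$ is a linear combination of the other coordinates in $J$. Then $E_J=E_{J\setminus\{j\}}$.*

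(ii) *For $0\le r\le\dim E$, there is an $r$-dimensional affine subspace $F\subset E$ that has the same projection onto $\mathbb R^J$ as $E$ whenever $|J|\le r$.*

(iii) *Let $\dim E=r\ge1$, let $v_0,\dots,v_r$ span $V$ and sum to zero, and let $p_0,\dots,p_r\in E$. Then each finite subset of $E$ lies in $\operatorname{co}\{p_l+tv_l:0\le l\le r\}$ for all large $t$.*

*Proof.* (i) The difference between $\lambda_j$ and the given combination is constant on $E$. It vanishes on $E_J$, hence on $E$.

(ii) Take $r$ vectors of $V$ in general position. They are independent, and their projections span the projection of $V$ whenever $|J|\le r$. Translate their span into $E$.

(iii) The vectors $v_l$ are the vertices of a simplex with $0$ in its interior. For fixed $\lambda\in E$ and large $t$, the same holds for the vectors $v_l+(p_l-\lambda)/t$. ∎

## 3 Second-order optimality conditions with few multipliers

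Fix $\bar x\in\Omega$ and put
$$I:=\{i:g_i(\bar x)=0\},\qquad k:=s-\|g(\bar x)\|_0,\qquad\mathcal J:=\{J\subset I:|J|=k\}.$$
Thus $|I|=m-s+k$. Let $A$ be the matrix with rows $\nabla g_i(\bar x)^T$, $i\in I$, and let $\rho:=\operatorname{rank}A$. For $J\in\mathcal J$, define
$$\Omega^J:=\{x:g_i(x)=0\ \ \forall i\in I\setminus J\},\qquad T^J:=T_{\Omega^J}(\bar x),\qquad L^J:=\{d:(Ad)_i=0\ \ \forall i\in I\setminus J\}.$$
Near $\bar x$, the set $\Omega$ is the union of the branches $\Omega^J$. Hence $T_\Omega(\bar x)=\bigcup_JT^J$. Moreover, $T^J\subset L^J$, and the linearized cone is $L(\bar x):=\bigcup_JL^J$.

**Definition 1** (see [12, 15]). The point $\bar x$ satisfies the ACQ if $T_\Omega(\bar x)=L(\bar x)$. It satisfies the *Mangasarian–Fromovitz constraint qualification* (MFCQ) if any $m-s$ rows of $A$ are linearly independent.

If the rows outside $J$ are independent, then $T^J=L^J$ by the implicit function theorem. In particular, the MFCQ implies the ACQ.

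Multipliers vanish outside $I$, so we regard them as vectors in $\mathbb R^I$. Put
$$\mathcal L(x,\lambda):=f(x)+\sum_{i\in I}\lambda_ig_i(x),\qquad E:=\{\lambda\in\mathbb R^I:\nabla_x\mathcal L(\bar x,\lambda)=0\},\qquad V:=\ker A^T.$$
The set of Lagrange multipliers used in [12] is
$$\Lambda(\bar x):=\bigcup_{J\in\mathcal J}E_J,$$
that is, the set of points of $E$ with at least $k$ zero coordinates. It corresponds to the limiting normal cone of the sparsity set, while $E$ corresponds to the Clarke normal cone. If $E\neq\emptyset$, then
$$\dim E=k+(m-s-\rho).\tag{1}$$

**Definition 2.** A set $M\subset E$ is *complete* if for every $d\in L(\bar x)$ there are $\lambda\in M$ and $z\in\partial^2\mathcal L(\bar x,\lambda)(d)$ with $\langle z,d\rangle\ge0$. We denote by $\nu(\bar x)$ the least cardinality of a complete subset of $\Lambda(\bar x)$, and by $\nu_C(\bar x)$ the least cardinality of a complete subset of $E$.

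The BSOC states that $\Lambda(\bar x)$ is complete, and the SSOC states that $\nu(\bar x)=1$. Clearly $\nu_C(\bar x)\le\nu(\bar x)$. The results of this section use the hypothesis

**(H)** $\bar x$ is a local optimal solution of (SP) and satisfies the ACQ.

For $\lambda\in E$, let $\tau(\lambda,d):=\varphi''(d)$ with $\varphi=\mathcal L(\cdot,\lambda)$. As an upper limit of affine functions, $\tau(\cdot,d)$ is convex on $E$. By Lemma 1(i), a set $M\subset E$ is therefore complete provided that
$$\forall d\in L(\bar x)\quad\exists\lambda\in\operatorname{co}M:\quad\tau(\lambda,d)\ge0.\tag{2}$$

Call $J\subset I$ *dependent* if the coordinates in $J$ are linearly dependent on $V$. Since $V^\perp=\operatorname{im}A$, a set $J\in\mathcal J$ is dependent exactly when $L^J\ne\ker A$.

**Definition 3.** If $L(\bar x)\ne\ker A$, a set $J\in\mathcal J$ is *essential* when it is dependent. If $L(\bar x)=\ker A$, it is *essential* when $T^J$ has nonempty interior relative to $\ker A$.

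The next lemma reduces our question to convex geometry.

**Lemma 5.** *Under* (H), *the following assertions hold.*

(i) *$E_J\ne\emptyset$ whenever $|J|\le k$. If $J\in\mathcal J$ is dependent, then $E_{J\cup\{i\}}\ne\emptyset$ for every $i\in I$.*

(ii) *$\tau(\lambda,d)\ge0$ for all $J\in\mathcal J$, $\lambda\in E_J$ and $d\in T^J$.*

(iii) *The cones $T^J$ with $J$ essential cover $L(\bar x)$. Hence $M\subset E$ is complete if $\operatorname{co}M$ meets $E_J$ for every essential $J$.*

*Proof.* (i) The first assertion is the $L$-stationarity of [15]. Indeed, $\langle\nabla f(\bar x),\cdot\rangle$ is nonnegative on $L(\bar x)$, so it vanishes on each subspace $L^J$. Thus $\nabla f(\bar x)$ is a combination of the rows outside $J$. If $J$ is dependent, Lemma 4(i) gives $j\in J$ with $E_J=E_{J\setminus\{j\}}$. Then $E_{J\cup\{i\}}=E_{(J\setminus\{j\})\cup\{i\}}\ne\emptyset$.

(ii) We have $\mathcal L(\cdot,\lambda)=f$ on $\Omega^J\subset\Omega$, so Lemma 1(ii) applies.

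(iii) The union of these cones is closed, so it suffices to show that it is dense in $L(\bar x)$. Suppose that $L(\bar x)\ne\ker A$. By the ACQ, the union contains $L(\bar x)\setminus\ker A$. This set is dense, because it contains $d+td'$ whenever $d\in\ker A$, $d'\in L(\bar x)\setminus\ker A$ and $t>0$. If $L(\bar x)=\ker A$, the remaining cones are closed and nowhere dense, and density follows again from the ACQ. The last assertion follows from (ii) and (2). ∎

For $C^2$ constraints, some changes of the multiplier do not affect $\tau$. A similar invariance underlies the results of [1] and [2, Lemma 3.6].

**Lemma 6.** *Let $g$ be of class $C^2$, let $L(\bar x)=\ker A$, and let $J$ be essential. Then $\tau(\lambda+\mu,d)=\tau(\lambda,d)$ for all $\lambda\in E$, $\mu\in V_J$ and $d\in L(\bar x)$.*

*Proof.* The function $\psi:=\sum_{i\in I}\mu_ig_i$ vanishes on $\Omega^J$, and $\nabla\psi(\bar x)=0$. By Lemma 1(ii) applied to $\pm\psi$, the form $\langle\nabla^2\psi(\bar x)d,d\rangle$ vanishes on $T^J$. Since $T^J$ has interior points in $\ker A$, the form vanishes on $\ker A$. Thus $\psi(\bar x+td)=o(t^2)$ for $d\in L(\bar x)$. ∎

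We begin with the cases in which the SSOC holds.

**Theorem 7** (One multiplier). *Under* (H), *one has $\nu(\bar x)=1$ in each of the following cases.*

(i) *$k=0$ or $\rho>m-s$.*

(ii) *The MFCQ holds. In this case $\{\lambda\}$ is complete for every $\lambda\in\Lambda(\bar x)$.*

(iii) *$k=1$ and $f,g$ are of class $C^2$.*

*Proof.* (i) If $k=0$, then $\mathcal J=\{\emptyset\}$ and Lemma 5 applies. If $\rho>m-s$, choose $m-s+1$ independent rows of $A$. By Lemma 5(i), $\nabla f(\bar x)$ lies in the span of any $m-s$ of them, so it is zero. Hence $0$ belongs to every $E_J$.

(ii) We have $\rho\ge m-s$, and each $E_J$ with $J\in\mathcal J$ is a singleton. If $\rho>m-s$, then $\Lambda(\bar x)=\{0\}$ by the proof of (i). If $\rho=m-s$, then $T^J=L^J=\ker A=L(\bar x)$ for every $J\in\mathcal J$, and Lemma 5(ii) applies.

(iii) If $L(\bar x)\ne\ker A$, then $E_J=E$ for every essential $J$ by Lemma 4(i), and any point of $E$ works. Let $L(\bar x)=\ker A$ and fix an essential set $\{j\}$. If $V_{\{j\}}=\{0\}$, the rows other than $j$ are independent. Then $T^{\{j\}}=L(\bar x)$, and the point of $E_{\{j\}}$ works.

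Otherwise, choose $\mu\in V_{\{j\}}$ and $a\in I$ with $\mu_a\ne0$. By Lemma 6, $\tau(\lambda,d)$ is an affine function of $\lambda_j$ alone for each $d\in L(\bar x)$. Pick one point in each $E_{\{i\}}$, and let $\lambda^-,\lambda^+$ be those with the least and greatest $j$-th coordinate. Lemma 5 gives
$$\max\{\tau(\lambda^-,d),\tau(\lambda^+,d)\}\ge0\quad\forall d\in\ker A.$$
By Lemma 2, some $\lambda\in[\lambda^-,\lambda^+]$ satisfies $\tau(\lambda,\cdot)\ge0$ on $\ker A$. By Lemma 6, so does $\lambda-(\lambda_a/\mu_a)\mu$, which belongs to $\Lambda(\bar x)$. ∎

**Remark 1.** In case (i), the intersection property of [12] holds, so this case also follows from [12, Theorem 7]. Case (ii) needs neither of the additional hypotheses of [12]. For instance, both fail at the origin for $g(x)=(x_1-x_2^2,\,x_1-2x_2^2)$ and $s=1$, although the MFCQ holds. The use of Yuan's lemma in (iii) follows Baccari and Trad [5].

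The ACQ alone does not imply the SSOC.

**Example 1.** Let $x=(u,y)\in\mathbb R\times\mathbb R^3$, $s=2$ and $f(x)=u$. Let $g$ have the six components
$$g_i^\pm(x)=\pm y_i-y_i^2-u,\qquad i=1,2,3.$$
At a feasible point, both components of some pair vanish, which forces $u=0$. So the origin is a global solution. The cone $L(0)$ is the union of the three $y$-axes. These are feasible, so the ACQ holds.

The points of $E$ are given by $\lambda_i^\pm=\alpha_i/2$ with $\alpha_1+\alpha_2+\alpha_3=1$, and then $\mathcal L=-\sum_i\alpha_iy_i^2$. Some $\alpha_i$ is positive, so no singleton is complete. The multipliers with $\alpha=e_1$ and $\alpha=e_2$ form a complete set. Thus $\nu(0)=2$.

If multipliers may be taken anywhere in $E$, there is a bound in terms of the slack alone.

**Proposition 8.** *Under* (H), *one has $\nu_C(\bar x)\le k+1$.*

*Proof.* By Lemmas 4(ii) and 5(i), some affine subspace $F\subset E$ of dimension at most $k$ meets every $E_J$ with $J\in\mathcal J$. Choose a point in each $F_J$, and enclose these points in a simplex of $F$. Its vertices form a complete set by Lemma 5(iii). ∎

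To bound $\nu(\bar x)$, we must also place the vertices in $\Lambda(\bar x)$. We treat the two remaining ranges of $\rho$ separately.

**Theorem 9** (Rank below $m-s$). *Assume* (H) *and $\rho<m-s$. Then $\nu(\bar x)\le k+2$. Moreover, $\nu(\bar x)\le k+1$ if $g$ is of class $C^2$, or $k\le1$, or $L(\bar x)\ne\ker A$.*

*Proof.* By Theorem 7, we may assume that $k\ge1$. By (1), $\dim E\ge k+1$. Take $F\subset E$ from Lemma 4(ii) with $r=k+1$, and let $U$ be its direction space. For $|J|\le k+1$, the set $F_J$ is nonempty exactly when $E_J$ is. If $0\in F$, then $\{0\}$ is complete. So assume that $F_I=\emptyset$.

Call $Q\subset I$ an *obstruction* if it is minimal with $F_Q=\emptyset$. The coordinates in an obstruction are dependent on $U$, since otherwise $F$ would project onto $\mathbb R^Q$. Every proper subset is independent on $U$, by minimality and Lemma 4(i). Hence there is a relation
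$$\sum_{j\in Q}c_j\mu_j=0\quad\forall\mu\in U,\qquad\text{with all }c_j\ne0.\tag{3}$$
It also follows that $|Q|\le k+2$, while Lemma 5(i) gives $|Q|\ge k+1$.

**Step 1: large simplices in a hyperplane.** Given an obstruction $Q$, choose $a\in I$ such that
$$|Q\cup\{a\}|=k+2,\qquad U_{Q\cup\{a\}}=\{0\}.\tag{4}$$
If $|Q|=k+2$, any $a\in Q$ will do. If $|Q|=k+1$, then $U_Q$ is a line, and we take any coordinate $a$ that does not vanish on it.

Write $Q\setminus\{a\}=\{j_0,\dots,j_k\}$, with subscripts read modulo $k+1$. The map $\mu\mapsto(c_{j_l}\mu_{j_l})_{l=0}^k$ is injective on $U_{\{a\}}$, a space of dimension at least $k$. By (3), its values have coordinate sum zero. It is therefore an isomorphism onto that hyperplane of $\mathbb R^{k+1}$.

Let $v_l$ be the preimage of $e_l-e_{l+1}$. The vectors $v_0,\dots,v_k$ span $U_{\{a\}}$ and sum to zero. Each $v_l$ vanishes on the $k$-element set
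$$J_l:=(Q\cup\{a\})\setminus\{j_l,j_{l+1}\}.$$
Choose $p_l\in F_{J_l}\subset F_{\{a\}}$. Then $p_l+tv_l\in\Lambda(\bar x)$ for all $t$. By Lemma 4(iii),
$$\text{every finite subset of }F_{\{a\}}\text{ lies in the convex hull of }k+1\text{ points of }\Lambda(\bar x).\tag{5}$$

**Step 2: reduction.** If $F_{\{a\}}$ meets $F_J$ for every essential $J$, then (5) and Lemma 5(iii) give $\nu(\bar x)\le k+1$. By Lemma 5(i), this covers the case $L(\bar x)\ne\ker A$.

We may thus assume that $L(\bar x)=\ker A$ and that $F_{J\cup\{i\}}=\emptyset$ for some essential $J$ and some $i\in I$. From now on, let $Q:=J\cup\{i\}$. This is an obstruction with $k+1$ elements, and $U_Q=U_J=\mathbb R\mu$ for some $\mu\neq0$. Choose $a$ anew with $\mu_a\ne0$. Then (4) holds, and Step 1 applies to this pair $(Q,a)$.

**Step 3: $g$ is of class $C^2$.** For each $J'\in\mathcal J$, take a point of $F_{J'}$ and move it along $\mu$ into $F_{\{a\}}$. By Lemmas 5(ii) and 6, the resulting point $\lambda$ satisfies $\tau(\lambda,\cdot)\ge0$ on $T^{J'}$. Now (5) and (2) give $\nu(\bar x)\le k+1$.

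**Step 4: $k=1$.** The sets $F_{\{j\}}$ are lines in the plane $F$, and at least two distinct ones have direction $\mu$. Take points $p^-,p^+$ on the two outermost lines with this direction. The segment joining $p^--t\mu$ and $p^++t\mu$ meets all lines $F_{\{j\}}$ with $\mu_j=0$. For large $t$ it meets the others too, since $\lambda_j$ then has opposite signs at its endpoints. Hence $\nu(\bar x)\le2$.

**Step 5: $k\ge2$.** As in Step 2, we may assume that $F_{\{a\}}$ misses some $F_{J'}$ with $J'\in\mathcal J$. Then $Q':=J'\cup\{a\}$ is an obstruction. Evaluating its relation (3) at $\mu$, we find $b\in Q'\setminus\{a\}$ with $\mu_b\ne0$. In particular, $b\notin Q$.

Since $|Q'|\ge3$, the coordinates $a,b$ are independent on $U$. Hence some $v_l$, say $v_0$, has a nonzero $b$-th coordinate. Put $\theta:=(v_0)_b/\mu_b\neq0$. The $k+2$ vectors
$$v_0-\theta\mu,\quad\theta\mu,\quad v_1,\ \dots,\ v_k$$
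span $U$ and sum to zero. Each vanishes on a member of $\mathcal J$: the first on $(Q\setminus\{j_0,j_1\})\cup\{b\}$, the second on $J$, and $v_l$ on $J_l$. Choose base points in the corresponding subsets of $F$ and apply Lemma 4(iii). Every finite subset of $F$ then lies in the convex hull of $k+2$ points of $\Lambda(\bar x)$, and Lemma 5(iii) completes the proof. ∎

The bound $k+1$ is attained in Proposition 8 and Theorem 9. Our examples adapt the epigraph form of the classical counterexamples [3, 4].

**Example 2.** Let $\psi(u):=e^{1/u}$ for $u<0$ and $\psi(u):=0$ for $u\ge0$. Let $\varphi_0,\dots,\varphi_k$ be $C^{1,1}$ functions of $y$ that vanish at $0$ together with their gradients. Put $s=k$, $m=2k+2$, and
$$f(u,y)=u,\qquad g(u,y)=\big(\varphi_0(y)-u,\dots,\varphi_k(y)-u,\ \psi(u),\dots,\psi(u)\big).$$
A point is feasible exactly when $u\ge0$ and $u=\varphi_i(y)$ for some $i$. So the origin is a global solution, with $\rho=1<m-s$ and $L(0)=\{(u,y):u=0\}$. The ACQ holds provided that, for each $y$,
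$$\max_i\varphi_i(ty)\ge0\quad\text{along some sequence }t\downarrow0.\tag{6}$$
For $\lambda\in E$, we have $\sum_{i=0}^k\lambda_i=1$, and $\mathcal L$ equals $\sum_{i=0}^k\lambda_i\varphi_i(y)$ plus a multiple of $\psi(u)$.

(a) *Smooth data, $k\ge2$.* Let $w_0,\dots,w_k$ be the vertices of a simplex containing the unit ball of $\mathbb R^k$. For $y\in\mathbb R^k$, put
$$H(y):=2y_1y-\|y\|^2e_1,\qquad\varphi_i(y):=\langle w_i,H(y)\rangle-\|y\|^2.$$
Since $\|H(y)\|=\|y\|^2$, condition (6) holds. The map $H$ sends the unit sphere onto itself: $H(e_2)=-e_1$, and any other unit vector $\xi$ is the image of $(\xi+e_1)/\|\xi+e_1\|$.

Given $k$ points $\lambda\in E$, the $k$ vectors $\sum_{i=0}^k\lambda_iw_i$ lie in an affine hyperplane of $\mathbb R^k$. So some unit vector $\xi=H(y)$ has a nonpositive scalar product with all of them. All $k$ Hessians of $\mathcal L$ are then negative in the direction $(0,y)$. Hence $\nu(0)=\nu_C(0)=k+1$.

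(b) *$C^{1,1}$ data, $k=1$.* Let $\omega$ be smooth on $(0,\infty)$ with $\omega(r)=\sin\ln\ln(1/r)$ for small $r$. For $y\in\mathbb R^2\setminus\{0\}$ and $i=0,1$, put
$$\varphi_i(y):=(-1)^i(y_1^2-y_2^2)+2y_1y_2\,\omega(\|y\|)-\|y\|^2,\qquad\varphi_i(0):=0.$$
Since $r\omega'(r)\to0$ and $r^2\omega''(r)\to0$, these functions are of class $C^{1,1}$. For $y\neq0$, choose $t\downarrow0$ with $y_1y_2\,\omega(t\|y\|)=|y_1y_2|$. Then
$$t^{-2}\max_i\varphi_i(ty)=|y_1^2-y_2^2|-(|y_1|-|y_2|)^2\ge0,$$
so (6) holds.

Let $\lambda\in E$ and $w:=\lambda_0-\lambda_1$. As $y\to0$, the second derivatives of $\mathcal L$ in $y_1$ and $y_2$ tend to $2(w-1)$ and $-2(w+1)$. One of these limits is negative; let $d$ be the corresponding unit direction. By [8, Theorem 2.5.1], every $z\in\partial^2\mathcal L(0,\lambda)(d)$ lies in the convex hull of the limits of $\nabla^2\mathcal L(x,\lambda)d$ as $x\to0$ with $y\ne0$. Thus $\langle z,d\rangle<0$ for all such $z$, and $\nu(0)=\nu_C(0)=2$. In particular, Theorem 7(iii) fails for $C^{1,1}$ data.

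We turn to the remaining value of the rank.

**Theorem 10** (Rank equal to $m-s$). *Assume* (H) *and $\rho=m-s$. Then $\nu(\bar x)\le k$ for $k\in\{1,2\}$, and $\nu(\bar x)\le4m^{k-3}$ for $k\ge3$.*

*Proof.* If $L(\bar x)=\ker A$, then any $m-s$ rows of $A$ have rank $m-s$, and Theorem 7(ii) applies. So let $L(\bar x)\ne\ker A$. By (1), $\dim E=k$, and $J\in\mathcal J$ is essential exactly when $\dim E_J\ge1$. Let $\mathcal F$ be the family of all lines of the form $E_J$ with $J\in\mathcal J$. It has two useful properties.

First, every $E_J$ with $J$ essential contains a line of $\mathcal F$. Indeed, if $\dim E_J\ge2$, remove a redundant index from $J$ by Lemma 4(i), and add an index whose coordinate is nonconstant on $E_J$. This lowers the dimension by one.

Second, distinct lines $E_J,E_{J'}$ of $\mathcal F$ are not parallel. Some coordinate $j\in J'$ does not vanish identically on $E_J$, but it has a zero there by Lemma 5(i). So it is nonconstant on $E_J$ and constant on $E_{J'}$.

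Say that a set of points *serves* a subfamily $\mathcal G\subset\mathcal F$ if the points lie on lines of $\mathcal G$ and their convex hull meets every line of $\mathcal G$. Let $\Phi(r)$ be the largest number of points needed to serve a subfamily contained in an $r$-dimensional affine subspace of $E$. By Lemma 5(iii), $\nu(\bar x)\le\Phi(k)$. Clearly $\Phi(1)\le1$. Also $\Phi(2)\le2$, because in a plane a long segment on one line meets all the others.

**The case $r=3$.** Suppose that $\mathcal G$ has four lines of which any three have independent directions. Their direction vectors can be scaled to sum to zero, so four points suffice by Lemma 4(iii).

Otherwise, all directions but at most one lie in a two-dimensional subspace. To see this, view the directions as points of the projective plane, and suppose that three of them form a triangle. Every further point lies on a side line of the triangle. Two further points on different sides, together with the two vertices not shared by these sides, would be in general position. So all further points lie on one side.

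Hence some nonconstant affine function $h$ on the three-dimensional space is constant on all lines of $\mathcal G$ but at most one. Call these lines horizontal. We may assume that there is at least one, and we let $\ell^-,\ell^+$ be horizontal lines with the least and greatest values $h^-,h^+$. Every horizontal line at level $h^\pm$ meets $\ell^\pm$.

If $h^-<h^+$, then $\operatorname{co}(\ell^-\cup\ell^+)$ contains the slab $\{h^-<h<h^+\}$, because the two lines are not parallel. It therefore meets every line of $\mathcal G$, and so does the convex hull of two long segments on $\ell^-$ and $\ell^+$. If $h^-=h^+$, a segment on $\ell^-$ and one point on the exceptional line suffice. Thus $\Phi(3)\le4$.

**The case $4\le r\le k$.** Let $D$ be the span of the directions of the lines in $\mathcal G$.

Suppose that $\dim D\le r-2$. The direction space $V_J$ of a line is cut out of $D$ by $\dim D-1\le r-3$ coordinate equations. Since directions determine the lines, $|\mathcal G|\le m^{r-3}$, and we take one point on each line.

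Now suppose that $\dim D\ge r-1$. Select $\dim D$ lines with independent directions. Their convex hull contains a translate $\Pi$ of $D$, obtained by averaging one point from each line. If $\dim D=r$, then $\Pi$ is the whole space, and long segments on the selected lines give $2r$ points that serve $\mathcal G$.

If $\dim D=r-1$, take a nonconstant affine function $h$ that is constant along $D$, and let $h^-\le h^+$ be its extreme values on the lines. At most $2\Phi(r-1)$ points serve the lines at these two levels. The convex hull of these points and $\Pi$ contains the slab $\{h^-<h<h^+\}$, and hence all other lines. Only one point of each line has to be reached, so the selected lines can again be replaced by long segments.

Since $4\le r<m$, induction gives
$$\Phi(r)\le\max\{m^{r-3},\ 2\Phi(r-1)+2r\}\le\max\{m^{r-3},\ 8m^{r-4}+2m\}\le4m^{r-3}.\qquad∎$$

**Remark 2.** Suppose that $\bar x$ is an isolated local solution of order $2$, that is, $f(x)\ge f(\bar x)+\sigma\|x-\bar x\|^2$ on $\Omega$ near $\bar x$ for some $\sigma>0$. Applying the results above to $f-\sigma\|\cdot-\bar x\|^2$ gives the same upper bounds with $\langle z,d\rangle\ge2\sigma\|d\|^2$. They therefore also hold for the strict conditions of [12].

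## 4 Sparse optimization problems requiring many multipliers

The following lemma turns a configuration of lines into an optimization problem. Its conditions ensure that each line has a direction in which only the multipliers on that line pass the second-order test.

**Lemma 11.** *Let $0<s<m$, and let $W\subset\mathbb R^m$ be a linear subspace with $\dim W\le s+1$. Let $\Sigma$ be the set of nonzero vectors in $W$ with at least $s$ zero coordinates. Suppose that there are $s$-element sets $J_1,\dots,J_N$ with $N\geq1$, linear functionals $h,\phi_1,\dots,\phi_N$ on $W$, and $\delta>0$ with the following properties.*

(a) *$\dim W_{J_b}=2$, and $W_{J_b\setminus\{i\}}=W_{J_b}$ for all $i\in J_b$. The sets $\ell_b:=\{w\in W_{J_b}:h(w)=1\}$ are nonempty and pairwise disjoint.*

(b) *If $w\in\Sigma$ and $h(w)=0$, then $\{i:w_i=0\}$ is one of the sets $J_b$.*

(c) *$\phi_b=0$ on $W_{J_b}$, and $\phi_b(w)\ge\delta$ whenever $w\in\Sigma\setminus\ell_b$ and $h(w)=1$.*

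*Then there is a problem* (SP) *with these $m,s$, with quadratic $f,g$ and with $g(0)=0$, for which the origin is an isolated local solution of order $2$, the ACQ holds, and $\nu(0)=N$.*

*Proof.* **Step 1: reduction to $\dim W=s+1$.** Enlarge $W$ to a space $\widehat W$ of dimension $s+1$ by adding vectors in general position. For every $J$, each added vector raises the dimension of the projection onto $\mathbb R^J$ by one, unless that projection is already onto. Hence
$$\dim\widehat W_J=\max\{s+1-|J|,\ \dim W_J\}.$$
So the spaces in (a) do not change. For $|J|=s$, we have $\widehat W_J=W_J$ unless $W_J=\{0\}$, in which case $\widehat W_J$ is a new line that is not contained in $W$.

Extend $h$ and the $\phi_b$ linearly to $\widehat W$. Choose a functional $h_0$ that vanishes on $W$ and on none of the finitely many new lines. Replace $h$ by $h+th_0$ and $\phi_b$ by $\phi_b+th_0$. For large $t$, we have $h\ne0$ and $\phi_b/h\ge1/2$ at all nonzero points of the new lines. Thus (a)–(c) hold for $\widehat W$ with $\min\{\delta,1/2\}$ in place of $\delta$.

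**Step 2: the problem.** Now let $\dim W=s+1$, and put
$$E:=\{w\in W:h(w)=1\},\qquad V:=\{w\in W:h(w)=0\}.$$
Every $s$-element set $J$ has $W_J\ne\{0\}$, so $E_J\ne\emptyset$ by (a) and (b). Fix $\lambda^0\in E$ and an $m\times(m-s)$ matrix $B$ whose columns form a basis of $V^\perp$. For $x=(u,y)\in\mathbb R^{m-s}\times\mathbb R^m$ and a number $\varepsilon>0$ chosen below, define
$$f(x):=-\langle\lambda^0,Bu\rangle+\varepsilon\|x\|^2,\qquad g_i(x):=(1+y_i)(Bu)_i.\tag{7}$$
At the origin, $k=s$ and $A=(B\ \ 0)$. The stationarity equation reads $B^T(\lambda-\lambda^0)=0$, so $E$ and $V$ agree with the notation of Section 3.

Near the origin, $\Omega$ coincides with the closed cone $L(0)=\{(u,y):\|Bu\|_0\le s\}$. Hence the ACQ holds. If $Bu$ is supported in an $s$-element set $J$, take $\lambda\in E_J$. Then $\langle\lambda^0,Bu\rangle=\langle\lambda,Bu\rangle=0$. So $f(x)=\varepsilon\|x\|^2$ on $\Omega$ near the origin, which is therefore an isolated local solution of order $2$. For $\lambda\in E$, we have
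$$\mathcal L(x,\lambda)=\sum_i\lambda_iy_i(Bu)_i+\varepsilon\|x\|^2.\tag{8}$$

**Step 3: counting multipliers.** Fix $b$. By (a), the $s$ coordinates in $J_b$ have rank $s-1$ on $W$, and any $s-1$ of them are independent. So there is $c\in W^\perp$ whose support is exactly $J_b$. Since $W^\perp\subset V^\perp$, we can write $c=Bu$. As $\phi_b$ vanishes on $W_{J_b}$, we can also write $\phi_b(w)=\sum_{i\in J_b}\gamma_iw_i$.

Put $y_i:=-\gamma_i/c_i$ for $i\in J_b$, put $y_i:=0$ otherwise, and let $d^b:=(u,y)\in L(0)$. By (8),
$$\tfrac12\langle\nabla^2_{xx}\mathcal L(0,\lambda)d^b,d^b\rangle=-\phi_b(\lambda)+\varepsilon\|d^b\|^2.$$
The vectors $d^b$ do not depend on $\varepsilon$, so we may choose $\varepsilon$ with $\varepsilon\|d^b\|^2<\delta$ for all $b$. By (c), the displayed value is negative for every $\lambda\in\Lambda(0)\setminus\ell_b$. A complete subset of $\Lambda(0)$ must therefore meet each of the $N$ disjoint lines $\ell_b$.

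Conversely, $\dim V=s$, so an $s$-element set $J$ is dependent exactly when $V_J\ne\{0\}$. By (a) and (b), the essential sets are precisely $J_1,\dots,J_N$. One point from each $\ell_b=E_{J_b}$ gives a complete set by Lemma 5(iii). ∎

We now construct such configurations. Condition (c) will come from squares of polynomials, as in Gale's proof that cyclic polytopes are neighborly [9].

**Theorem 12** (Lower bounds). *Let $q>j\ge1$ and $c\ge0$ be integers. Suppose that either $\beta=5$, or $\beta=4$ and $j=1$. Then there is a problem* (SP) *with quadratic data and*
$$m=\beta q+c,\qquad s=k=\beta j+c,$$
*for which the origin is an isolated local solution of order $2$, the ACQ holds, and*
$$\nu(0)=\binom qj.$$

*Proof.* We verify the hypotheses of Lemma 11 for $c=0$. This suffices, because they are preserved when $c$ identically zero coordinates are appended to $W$ and their indices are added to every $J_b$.

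**Step 1: the space $W$.** Let $X$ be the space of pairs $(p,r)$ of real polynomials in $\zeta$ with $\deg p\le j$ and $\deg r\le2j$. Then $\dim X=3j+2\le s+1$. For $a=1,\dots,q$, let $R_a\subset X^*$ be spanned by the three functionals $p(a)$, $r(a)$ and $r'(a)$. Lagrange and Hermite interpolation give
$$\dim\sum_{a\in G}R_a=\min\{3|G|,\ 3j+2\}\qquad\forall G\subset\{1,\dots,q\}.\tag{9}$$
In each $R_a$, choose a block of $\beta$ functionals such that:

- (G1) each functional in block $a$ has a nonzero coefficient of $p(a)$;
- (G2) every family with $n_a$ functionals from block $a$, for $a=1,\dots,q$, has rank $\min\{3j+2,\ \sum_a\min\{n_a,3\}\}$.

Such choices are dense. Indeed, the number in (G2) is clearly an upper bound for the rank. A subfamily of that size with at most three members per block can be made independent, by (9) and Lemma 3. So each requirement is a nonempty Zariski-open condition.

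Since $q>j$, the $m$ functionals embed $X$ in $\mathbb R^m$. Let $W$ be the image, which we identify with $X$. By (G2), three zeros in a block force the whole block to vanish.

**Step 2: the lines.** For each $j$-element set $G\subset\{1,\dots,q\}$, let $J_G$ be the union of the blocks indexed by $G$, and put $\pi_G(\zeta):=\prod_{a\in G}(\zeta-a)$. Then
$$W_{J_G}=\operatorname{span}\{(\pi_G,0),\ (0,\pi_G^2)\}.$$
Since $\beta\ge4$, deleting one index from $J_G$ does not change this plane. Let $h(p,r)$ be the coefficient of $\zeta^{2j}$ in $r$, and put
$$\phi_G(p,r):=\sum_{a\in G}r(a).$$
The lines $\ell_G=\{(t\pi_G,\pi_G^2):t\in\mathbb R\}$ are pairwise disjoint, so (a) holds.

The vectors of $W_{J_G}$ with $h=0$ are the multiples of $(\pi_G,0)$. By (G1), the zero coordinates of this vector are exactly those in $J_G$. Furthermore, $\phi_G$ vanishes on $W_{J_G}$, and on $\ell_{G'}$ with $G'\ne G$ it equals
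$$\sum_{a\in G}\pi_{G'}(a)^2\ge1.$$
So (b) and (c) hold with $\delta=1$ for all vectors of $\Sigma$ lying in one of the planes $W_{J_G}$. It remains to examine the vectors of $\Sigma$ outside these planes.

**Step 3: $\beta=5$.** Let $w\in W$ lie outside all these planes. It vanishes on $\gamma\le j-1$ whole blocks, and it has $\eta$ further zeros, at most two per block. Since $w\ne0$, condition (G2) gives $3\gamma+\eta\le3j+1$. The number of its zeros is therefore
$$5\gamma+\eta\le3j+1+2(j-1)=s-1.$$
Thus $w\notin\Sigma$, and there is nothing more to check.

**Step 4: $\beta=4$ and $j=1$.** A vector of $\Sigma$ outside the planes is annihilated by four of the chosen functionals, with at most two from each block. We choose the blocks so that all such vectors are nearly proportional to $o:=(0,1+\zeta^2)$.

Write $r=r_0+r_1\zeta+r_2\zeta^2$. The plane $R_a^0:=\{\xi\in R_a:\xi(o)=0\}$ is spanned by $p(a)$ and
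$$(1+a^2)r'(a)-2a\,r(a)=(1-a^2)r_1+2a(r_2-r_0).$$
For distinct positive integers $a,b$, we have
$$2b(1-a^2)-2a(1-b^2)=2(b-a)(1+ab)\ne0,$$
so $\dim(R_a^0+R_b^0)=4$. By Lemma 3 and general position, we can choose four functionals in each $R_a^0$ such that any four with at most two per block are independent. The common kernel of each such quadruple is $\mathbb Ro$.

Now perturb the functionals slightly within the spaces $R_a$ so that (G1) and (G2) hold. Each of these finitely many kernels remains a line, spanned by a vector as close to $o$ as we wish. Since $h(o)=1$ and $\phi_{\{a\}}(o)=1+a^2\ge2$, conditions (b) and (c) hold on these lines with $\delta=1$.

In both cases, Lemma 11 applies with $N=\binom qj$. ∎

**Remark 3.** Near the origin, the constraint in (7) is a positive rescaling of the linear constraint $\|Bu\|_0\le s$. With the linear description, every multiplier serves all directions. Thus a smooth rescaling of the components of $g$ can raise $\nu$ from $1$ to an exponentially large value, without changing the local feasible set or any gradient at the solution.

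We close by collecting the consequences for the worst case.

**Theorem 13.** *Consider all problems* (SP) *and all points $\bar x$ with slack $k$ that satisfy* (H).

(i) *The supremum of $\nu(\bar x)$ is as follows.*

| Data | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|---|
| $C^2$ | $1$ | $1$ | $3$ | $4$ | $\infty$ |
| $C^{1,1}$ | $1$ | $2$ | $3$ or $4$ | $4$ or $5$ | $\infty$ |

(ii) *For $k\ge4$, one has $\nu(\bar x)\le4m^{k-3}$. For $k=4$, the value $m/4$ is attained whenever $m\ge8$ is divisible by $4$.*

(iii) *If $m$ and $s$ are divisible by $5$, some quadratic problem with $k=s$ has*
$$\nu(\bar x)=\binom{m/5}{s/5}\ge\frac{1}{m/5+1}\binom ms^{1/5},\qquad\text{while}\qquad\nu_C(\bar x)\le s+1.$$

*Proof.* The upper bounds follow from Theorems 7, 9 and 10 and Proposition 8. The lower bounds follow from Example 2 and Theorem 12. The inequality in (iii) follows from the standard estimates $2^{qH_2(j/q)}/(q+1)\le\binom qj\le2^{qH_2(j/q)}$, where $H_2$ is the binary entropy. ∎

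## 5 Conclusions

We have measured the gap between the basic and the strong second-order conditions for (SP) by the number of multipliers required. Under the ACQ, this number is bounded independently of the size of the problem exactly when the slack is at most three. For larger slack it can be as large as a fixed power of the number of branches. Such growth occurs only when $\rho=m-s$ and the MFCQ fails, and it disappears if Clarke multipliers are admitted.

Two gaps remain. For fixed $k\ge5$, our bounds place the growth exponent in $m$ between $\lfloor k/5\rfloor$ and $k-3$, and its true value is unknown. We also do not know whether the bound $k+2$ of Theorem 9 is attained by $C^{1,1}$ constraints, which accounts for the two undecided entries in Theorem 13.
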